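# Greedy sensor selection: submodularity by inspection

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We revisit the selection of $k$ out of $m$ sensors that take scalar linear measurements of an $n$-dimensional vector, under independent Gaussian noise and a nondegenerate Gaussian prior. Shamaiah, Banerjee and Vikalo showed that the log-determinant objective is monotone and submodular. Consequently, greedy selection attains at least a fraction $1-\frac1e$ of the best possible improvement over using no sensors, in $O(n^3mk)$ arithmetic operations. We give a simpler, self-contained proof. One change of basis expresses the gain from a new sensor through a quotient in which the sensors already chosen appear only as squares in the denominator. Monotonicity and submodularity are both read off this expression, and the standard greedy recursion finishes the proof.

*Index Terms:* Sensor selection, submodular functions, Rayleigh quotient

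## II. INTRODUCTION

A fusion center that can query only a few of its sensors must decide which ones to use. A common criterion is the log-determinant of the inverse error covariance, for which Joshi and Boyd [1] proposed a convex relaxation. Shamaiah, Banerjee and Vikalo [2, Lemma 1] proved that this criterion is monotone and submodular. The $1-\frac1e$ bound of Nemhauser, Wolsey and Fisher [3] therefore applies to greedy selection.

Several proofs of submodularity are known. They compare inverse matrices [2], [4], [5], pass to principal minors and volumes [6], [7], [8], or use Gaussian entropy [9], [10]. These proofs have two stages. The gain from one sensor is first rewritten in terms of an auxiliary object, such as an inverse, a projection or a conditional entropy. A second argument then shows how that object changes as the selected set grows.

In this paper we write the gain in a form that makes the second stage unnecessary. The only linear algebra needed for monotonicity and submodularity is the Gram–Schmidt process and the product rule for determinants.

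The ingredients are classical. Our identity (6) is equivalent to the matrix determinant lemma combined with the formula $a'M^{-1}a=\max_{u\ne0}(a'u)^2/u'Mu$. Comparing ratios of determinants by writing them as extrema is Bellman's approach to Bergström's inequality [11, Ch. 2], and the same device gives Rayleigh's monotonicity law for electrical networks [12]. The greedy recursion comes from [3] and the operation counts from [2]. Our contribution is the shorter route: (6) is proved directly, using neither of those two formulas, and it replaces both stages of the earlier proofs.

Section III sets up the problem. Section IV states the result and compares the proofs. Section V applies the result to a single Kalman filter update, and Section VI concludes. The complete proof is in the Appendix.

## III. SYSTEM MODEL AND SELECTION PROBLEM

Sensor $i\in V=\{1,\dots,m\}$ observes $y_i=a_i'x+n_i$. Here $x\in\mathbb R^n$ is unknown, $a_i\in\mathbb R^n$ is known, and a prime denotes transposition. The noises $n_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $x$.

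### A. Maximum a posteriori criterion

Let $x\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x$ positive definite. The estimate based on the sensors in $S\subseteq V$ has error covariance $M_S^{-1}$, where

$$M_S=\Sigma_x^{-1}+\sigma^{-2}\sum_{i\in S}a_ia_i' . \tag{1}$$

Every $M_S$ is positive definite. Given $1\le k\le m$, the selection problem is

$$\max\ f(S)=\log\det M_S\qquad\text{subject to}\quad |S|=k . \tag{2}$$

We denote its optimal value by $f^*$.

### B. Maximum-likelihood criterion

When there is no prior, [2] regularizes the objective to $\log\det(\varepsilon I+\sum_{i\in S}a_ia_i')$ with $\varepsilon>0$. This is (2) with $\sigma=1$ and $\Sigma_x=\varepsilon^{-1}I$, so the regularized problem needs no separate treatment.

## IV. GREEDY SENSOR SELECTION

### A. Monotone submodular functions

For $j\notin S$, write $S+j=S\cup\{j\}$, and let $\Delta_j(S)=f(S+j)-f(S)$ be the *gain* of sensor $j$.

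**Definition 1 [Monotonicity]:** $f$ is monotone if all gains are nonnegative. Equivalently, $f(A)\le f(B)$ whenever $A\subseteq B$.

**Definition 2 [Submodularity]:** $f$ is submodular if $\Delta_j(A)\ge\Delta_j(B)$ whenever $A\subseteq B$ and $j\notin B$.

### B. The greedy algorithm and its guarantee

---
**Algorithm 1** Greedy selection

1. Set $S_0=\emptyset$.
2. For $t=0,\dots,k-1$, choose any $j\notin S_t$ that maximizes $\det(M_{S_t}+\sigma^{-2}a_ja_j')$, and set $S_{t+1}=S_t+j$.
3. Return $S_k$.

---

**Lemma 1 ([2]):** *Let $\Sigma_x$ be positive definite, $\sigma>0$ and $1\le k\le m$. Then $f$ is monotone and submodular, and the output of Algorithm 1 satisfies*

$$f(S_k)-f(\emptyset)\ \ge\ \Big(1-\frac1e\Big)\big(f^*-f(\emptyset)\big). \tag{3}$$

*The algorithm uses $O(n^3mk)$ arithmetic operations.*

*Proof:* The proof is given in the Appendix.

The baseline $f(\emptyset)=-\log\det\Sigma_x$ is left implicit in [2], and later treatments such as [4], [8] subtract it. If $\det\Sigma_x\le1$, then (3) also gives $f(S_k)\ge(1-\frac1e)f^*$.

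In general the baseline cannot be dropped. Take $n=k=2$, $\sigma^2=16$, $\Sigma_x=16I$, and three sensors
$$a_1=(4,0)',\qquad a_2=(0,4)',\qquad a_3=(3,3)'.$$
Algorithm 1 chooses sensor 3 first and ends with $f(S_2)=\log\frac{179}{256}<0$, whereas $f^*=f(\{1,2\})=\log\frac{289}{256}>0$. Thus (3) is the sense in which the guarantee of [2] holds for every prior.

The faster implementation in [2] also follows. In the first step of the Appendix, $W'MW=I$ gives $M^{-1}=WW'$, so the number $\alpha^2$ there equals $a'M^{-1}a$. Step 2 of Algorithm 1 therefore maximizes $a_j'M_{S_t}^{-1}a_j$. The same is true with any positive weight on the candidate term $a_ja_j'$, including the weight 1 used in the pseudocode of [2]. With $r=M_S^{-1}a_j$, multiplication by $M_{S+j}$ verifies the Sherman–Morrison update

$$M_{S+j}^{-1}=M_S^{-1}-\frac{rr'}{\sigma^2+a_j'r}. \tag{4}$$

Starting from $M_\emptyset^{-1}=\Sigma_x$, each score and each update costs $O(n^2)$, for a total of $O(n^2mk)$. The proof of Lemma 1 does not use (4).

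### C. Comparison with earlier proofs

All the proofs obtain (3) from the recursion of [3]. They differ in how they establish monotonicity and submodularity of the objective (2).

| Proof | Expressing the gain | Comparing gains |
|---|---|---|
| Original [2] | Sylvester's determinant identity | Inversion reverses the semidefinite order |
| Rank-one updates [4] | Matrix determinant lemma | Sherman–Morrison formula, and reduction to sets differing in one element |
| Interpolation [5] | Derivative of $\log\det$ along a segment | Order reversal under inversion, and a trace inequality |
| Volumes [7], [8] | Normalizing the prior, lifting to $\mathbb R^{n+m}$, Sylvester's identity, Schur complements | Nested projections, with a separate lower bound for monotonicity |
| Entropy [9], [10] | Gaussian entropy formula, chain rule, conditional independence | Conditioning reduces entropy |
| This paper | One change of basis | A larger denominator gives a smaller fraction |

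The closest proofs are the first two, which are already short. The change of basis that we use is no more work than a proof of the determinant lemma with which they begin. The saving is that no matrix inequality or update formula is needed after it.

## V. APPLICATION: SENSOR SELECTION FOR A KALMAN FILTER UPDATE

Consider one measurement update of a Kalman filter with positive definite prediction covariance $P$. Suppose sensor $i$ has measurement vector $h_i$ and independent noise of variance $\rho_i>0$. Selecting $S$ gives the filtered covariance
$$P(S)=\Big(P^{-1}+\sum_{i\in S}h_ih_i'/\rho_i\Big)^{-1}.$$
Lemma 1 with $\Sigma_x=P$, $\sigma=1$ and $a_i=h_i/\sqrt{\rho_i}$ yields

$$\log\frac{\det P}{\det P(S_k)}\ \ge\ \Big(1-\frac1e\Big)\max_{|S|=k}\ \log\frac{\det P}{\det P(S)} . \tag{5}$$

This recovers the application in [2]. It concerns one update with $P$ given, and makes no claim about schedules over several time steps, for which see [13].

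## VI. CONCLUSION

For linear measurements with independent Gaussian noise and a nondegenerate Gaussian prior, the single formula (7) shows that the log-determinant objective is both monotone and submodular. The formula follows from one change of basis. Together with the usual greedy recursion and an operation count, it gives an elementary proof of the main result of [2], with the objective measured from its value on the empty set.

## REFERENCES

[1] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Processing*, vol. 57, no. 2, pp. 451–462, 2009.

[2] M. Shamaiah, S. Banerjee, and H. Vikalo, "Greedy sensor selection: leveraging submodularity," *Proc. 49th IEEE Conference on Decision and Control*, pp. 2572–2577, 2010.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

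[4] S. Maio and A. Alexanderian, "On submodularity of the expected information gain," arXiv:2505.04145, 2025.

[5] T. H. Summers, F. L. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," arXiv:1404.7665, 2014.

[6] A. K. Kelmans and B. N. Kimelfeld, "Multiplicative submodularity of a matrix's principal minor as a function of the set of its rows and some combinatorial applications," *Discrete Mathematics*, vol. 44, no. 1, pp. 113–116, 1983.

[7] I. C. F. Ipsen and A. K. Saibaba, "Revisiting column subset selection through the lens of submodularity," arXiv:2607.13823, 2026.

[8] J. Haddock, R. Murray, and M. T. Scott, "Block column subset selection: understanding greedy volume pivoting," arXiv:2612.15880, 2026.

[9] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *Proc. Uncertainty in Artificial Intelligence*, 2005.

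[10] M. Seeger, "On the submodularity of linear experimental design," note, Saarland University, 2009.

[11] E. F. Beckenbach and R. Bellman, *Inequalities*, Springer, 1961.

[12] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America, 1984.

[13] S. T. Jawaid and S. L. Smith, "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems," *Automatica*, 2015.

## APPENDIX

**The gain of a sensor:** For every positive definite $n\times n$ matrix $M$ and every $a\in\mathbb R^n$,

$$\frac{\det(M+aa')}{\det M}=1+\max_{u\neq0}\frac{(a'u)^2}{u'Mu}. \tag{6}$$

To prove this, take a basis of $\mathbb R^n$ whose first $n-1$ vectors lie in the subspace $\{u:a'u=0\}$, and apply Gram–Schmidt in the inner product $u'Mv$. The first $n-1$ vectors remain in that subspace. Hence the matrix $W$ whose columns are the new basis satisfies
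$$W'MW=I,\qquad W'a=(0,\dots,0,\alpha)'$$
for some real $\alpha$. Replacing $(M,a)$ by $(W'MW,W'a)$ changes neither side of (6): on the left both determinants are multiplied by $(\det W)^2\ne0$, and on the right $Wu$ is substituted for $u$. After this replacement, the left side is $\det\operatorname{diag}(1,\dots,1,1+\alpha^2)$ and the right side is $1+\max_{u\ne0}\alpha^2u_n^2/u'u$. Both equal $1+\alpha^2$, which proves (6).

Taking $M=M_S$ and $a=a_j/\sigma$, with $j\notin S$, gives

$$\boxed{\ \Delta_j(S)=\log\left(1+\max_{u\ne0}\ \frac{(a_j'u)^2}{\sigma^2\,u'\Sigma_x^{-1}u+\sum_{i\in S}(a_i'u)^2}\right).\ } \tag{7}$$

**Monotonicity:** The fraction in (7) is nonnegative, so $\Delta_j(S)\ge0$.

**Submodularity:** For each $u$, enlarging $S$ only adds squares to the positive denominator in (7). Hence $\Delta_j(S)$ cannot increase.

**The greedy bound (following [3]):** Let $T$ be an optimal set and put $d_t=f^*-f(S_t)$. For $0\le t<k$,

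$$d_t\ \le\ f(S_t\cup T)-f(S_t)\ \le\sum_{j\in T\setminus S_t}\Delta_j(S_t)\ \le\ k\,(d_t-d_{t+1}).$$

The first inequality is monotonicity. The second is submodularity, applied as the elements of $T\setminus S_t$ are added one at a time. The third holds because the sum has at most $k$ terms, none exceeding the greedy gain $d_t-d_{t+1}\ge0$. Thus $d_{t+1}\le(1-\frac1k)d_t$. Since $d_0\ge0$, we obtain $d_k\le(1-\frac1k)^kd_0\le d_0/e$, which is (3).

**Complexity:** Forming $M_\emptyset$ takes $O(n^3)$ operations. With $M_{S_t}$ stored, each of the $k$ rounds forms at most $m$ matrices of order $n$ and computes their determinants by elimination, at a cost of $O(n^3)$ each. The total is $O(n^3mk)$. This completes the proof of Lemma 1. ∎
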